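# The Exact Minimax Error of Wireless Federated Posterior Sampling in the Power-Limited and Privacy-Limited Regimes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In wireless federated Langevin Monte Carlo (WFLMC), receiver noise both drives a sampler and protects the devices' data. Liu and Simeone found the power allocation that minimizes an upper bound on the Wasserstein error of one WFLMC sample over constant channels. This paper determines the actual optimum for a large ensemble, over all protocols with the same uplink and over time-varying channels. The power and privacy constraints reduce to a normalized budget $\beta$ per sample. The minimax squared Wasserstein distance from $n$ independent posterior samples converges to $\Psi(\beta)/\mu$, where $\mu$ is the strong convexity constant and $\Psi$ is given by a convex program. At the same budget, every power allocation for WFLMC incurs an error of order at least $n$. We solve the program exactly for $\beta\ge1/2$ and asymptotically as $\beta\to0$. In dimension $m\ge5$, the error grows as $c_m\beta^{1-m/2}$ with an explicit constant, and the optimal allocation is a tempered Gaussian over the parameter space.

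## I. Introduction

Uncoded transmission lets a server aggregate the gradients of many devices in one channel block, and the noise in that block provides differential privacy (DP) [2]. In Bayesian learning the noise has a second use, since Langevin Monte Carlo (LMC) is gradient descent with Gaussian perturbations.

Liu and Simeone [1] built WFLMC on this observation. Their main result, [1, Theorem 1], gives the optimal gains in an LMC-limited, a power-limited and a DP-limited regime. It concerns one retained sample and constant channels, and its objective is an upper bound for one algorithm. It leaves open how much accuracy must be lost when power or privacy is scarce, and how to attain that accuracy for the ensembles used in Bayesian prediction.

We answer both questions in the limit of many samples. The optimal protocol allocates its budget according to *where* in the parameter space each gradient is measured.

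### A. Related Work

*1) Wireless Bayesian learning:* WFLMC has been extended to quantized transmission [3] and to multiple local updates [4]. These works study particular algorithms.

*2) Sampling with noisy gradients:* Wasserstein bounds for Langevin methods appear in [5], [6]. Oracle lower bounds and high-accuracy methods appear in [7]–[9]. These results concern one sample, and $n$ independent repetitions of a sampler multiply its squared Wasserstein error by $n$.

*3) Private multi-sampling:* Closeness to a product law is the criterion in [10]–[12]. Those works use total variation and have no noisy gradient channel.

*4) Techniques:* Smoothing an empirical measure by a semigroup follows [13], [14], and dimension four is also critical in [14]. Our correction step is a finite-rank relative of Stein variational methods [15]–[17]. Its analysis uses a thermostat flow of the kind in [18]. The converse adapts the van Trees inequality [19]. Weights in Poincaré inequalities are optimized in [20], and tempered densities are familiar from quantization [21].

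### B. Contributions and Organization

- **Exact minimax error.** Theorem 1 gives the limiting error at every budget, with a converse for all adaptive protocols.
- **Explicit allocation below the free regime.** Theorem 2 gives a closed form for moderate budgets. For small budgets it gives the order in every dimension, and the exact constant and allocation for $m\ge4$.
- **Separation from WFLMC.** By Proposition 3, the optimal squared error is smaller than that of any WFLMC schedule by a factor of order at least $n$.

The two theorems concern $n\to\infty$ in fixed dimension, with all devices scheduled and unrestricted server computation. They do not determine the optimum for one sample.

Section II gives the model, Section III the protocol, Section IV its analysis and Section V the optimization. Section VI concludes. Longer proofs are in the Appendix.

## II. System Model

### A. Learning Protocol and Communication Model

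Each of $K$ devices holds a cost $f_k$ on $\mathbb R^m$. The posterior is $p_f\propto e^{-f}$, where $f=\sum_kf_k$. In round $s\le S$, the server broadcasts a point $x^{[s]}$, the devices invert their channels $h_k^{[s]}$, and the server receives
$$y^{[s]}=\alpha^{[s]}\nabla f(x^{[s]})+z^{[s]},\qquad z^{[s]}\overset{\rm iid}\sim\mathcal N(0,N_0I).$$
Call $\kappa^{[s]}=(\alpha^{[s]})^2/N_0$ the *precision* of the round. The privacy and power constraints of [1] are
$$2\ell^2\sum_s\kappa^{[s]}\le\mathcal R_{\rm dp},\qquad \kappa^{[s]}\le\bar\kappa^{[s]}:=\frac{P\min_k|h_k^{[s]}|^2}{N_0\ell^2}.\tag{1}$$
Here $\ell$ is the gradient bound, $P$ is the power limit, and $\mathcal R_{\rm dp}$ is the privacy budget of [1, Proposition 2]. As in [1], the channels are known in advance. The total precision is at most
$$B=\min\Big\{\frac{\mathcal R_{\rm dp}}{2\ell^2},\ \sum_s\bar\kappa^{[s]}\Big\}.\tag{2}$$

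A *protocol* is any randomized rule that chooses $x^{[s]}$ and $\alpha^{[s]}$ from past observations, obeys (1), and outputs $\theta=(\theta_1,\dots,\theta_n)\in\mathbb R^{mn}$.

### B. Performance Metric

With $W_2$ the Wasserstein distance on $\mathbb R^{mn}$, define
$$\mathcal E_n=\inf_{\rm protocols}\ \sup_{f\in\mathcal F}W_2^2\big(\mathrm{law}(\theta),p_f^{\otimes n}\big).$$
For $n=1$ this is the distance used in [1]. In general, the joint squared distance dominates the *sum* of the $n$ marginal squared distances. It also detects dependence, whereas a marginal criterion can be met by repeating one sample.

### C. Assumptions

**Assumption 1 (Costs).** The class $\mathcal F$ consists of all $\mu$-strongly convex, $L$-smooth $f$ with $\|\nabla f(0)\|\le K\ell$, where $L>\mu$.

A strongly convex function cannot have a globally bounded gradient, so on $\mathcal F$ we treat (1) as a constraint on the gains, as [1] does. Our theorems hold unchanged on the subclass $\mathcal F_0\subset\mathcal F$ of costs $\mu\|x\|^2/2+\sum_kF_k$ with convex, $\ell$-Lipschitz $F_k$. On $\mathcal F_0$, the devices send $\nabla F_k$ and the server adds the prior term. Our protocol then meets the power and DP requirements without clipping.

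**Assumption 2 (Scaling).** The parameters $m,\mu,L$ are fixed, and all others may depend on $n$. The product $K\ell$ is bounded away from zero and at most polynomial in $n$, and
$$\frac{\mu B}{n}\to\beta\in(0,\infty),\qquad \frac{\max_s\bar\kappa^{[s]}}{\sum_s\bar\kappa^{[s]}}=o(n^{-2}).$$

For constant channels, the last condition reads $S/n^2\to\infty$. A fixed privacy level is allowed, with $\ell=O(n^{-1/2})$ and a growing number of devices.

Rescaling $x$ by $\sqrt\mu$ multiplies precisions and squared distances by $\mu$. We therefore set $\mu=1$, except in the statements of Proposition 3 and Theorem 1.

Write $\gamma=\mathcal N(0,I_m)$, and let $\langle\cdot,\cdot\rangle_p$ and $\|\cdot\|_p$ refer to $L^2(p)$. We use three known facts about 1-strongly convex, $L$-smooth costs.

- **(F1)** The Brenier map $T_f$ from $\gamma$ to $p_f$ is 1-Lipschitz [22] and a $C^2$ diffeomorphism of $\mathbb R^m$ [23, Corollary 5].
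- **(F2)** The Langevin generator has discrete spectrum, with eigenvalues at least those for $\gamma$. This follows from (F1) and the min–max principle [24]. Its nonzero eigenvalues thus satisfy $\omega_j\ge1$ and $\sum_je^{-t\omega_j}\le(1-e^{-t})^{-m}$.
- **(F3)** $W_2^2(q,p_f)\le2\,\mathrm{KL}(q\|p_f)\le2\chi^2(q\|p_f)$ for every law $q$ [25].

## III. Branching LMC with a Collective Correction

### A. Signal Design and Protocol

Use the deterministic precisions $\kappa^{[s]}=B\bar\kappa^{[s]}/\sum_{s'}\bar\kappa^{[s']}$. They obey (1), and their maximum $\kappa_*$ is $o(1/n)$.

A *query of precision $\kappa$ at $x$* returns $\nabla f(x)+\mathcal N(0,I/\kappa)$. To make one, the server repeats $x$ until the accumulated precision reaches $\kappa$, takes the precision-weighted average of the $y^{[s]}/\alpha^{[s]}$, and adds any missing noise. This wastes at most $\kappa_*$.

A gradient step of size $\eta$ with a query of precision $\eta/2$ is exactly an LMC step. We take $\eta=\sqrt{\kappa_*/n}$, so that $\kappa_*\ll\eta\ll1/n$.

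Fix $\tau\in(0,\beta/2)$ and put $b=\beta-2\tau$. Let $t_1$ and $t_2$ be $\tau n$ and $\tau$, rounded up to multiples of $\eta$.

*1) Pilot.* Spend precision $o(n)$ to move the origin near the minimizer and to select a *design*, as specified in Appendix C. A design consists of compactly supported fields $u,v:\mathbb R^m\to\mathbb R^{m\times D}$, a weight $w>0$, and a matrix $M'\succ0$.

*2) Branching.* Run one LMC chain, the *trunk*, from the origin for time $2t_1$. Choose $n$ iterates independently and uniformly from its second half. From each, run a fresh LMC chain for time $t_2$. Call the endpoints $X_1,\dots,X_n$.

*3) Correction.* Query $X_i$ with precision $\kappa_i=bn\,w(X_i)/\sum_jw(X_j)$, obtaining $r_i$. With the divergence taken columnwise, output
$$\theta_i=X_i-\frac{v(X_i)\widehat G}{\sqrt n},\qquad \widehat G=\frac1{\sqrt n}\sum_i\big[u(X_i)^{\mathsf T}r_i-\operatorname{div}u(X_i)\big]+\xi.\tag{3}$$
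The server draws $\xi\sim\mathcal N(0,(M'-\Sigma)_+)$, where $\Sigma=n^{-1}\sum_iu(X_i)^{\mathsf T}u(X_i)/\kappa_i$ and $(\cdot)_+$ is the positive part.

There are $O(n/\eta)$ queries, so the waste is $o(n)$. The precision used is $(3\tau/2+b+o(1))n$, which is below $B$ for large $n$.

### B. Understanding the Protocol

The trunk learns the coarse features of the posterior to accuracy $n^{-1/2}$. The short branches equilibrate the fine features. The remaining error lies essentially in finitely many ensemble averages.

Update (3) measures these averages through Stein's identity and subtracts them, which leaves measurement noise in their place. Noise no larger than the natural fluctuation of independent samples can supply that fluctuation. Only the excess causes error, and $w$ controls which averages suffer it.

## IV. Convergence Analysis and Converse

### A. Analysis of the Protocol

**Lemma 1 (Branching).** *Let $A_\tau=3\tau^{-2}(1-e^{-\tau})^{-m}$ and $\eta\le1/L$. The vector $X$ can be coupled with a vector $\bar X$ and a random centered function $\rho$ so that, given $\rho$, the $\bar X_i$ are i.i.d. with law $(1+\rho/\sqrt n)p_f$. Moreover,*
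$$\big(\mathbb E\|X-\bar X\|^2\big)^{1/2}\le\sqrt n\big[e^{-\tau n}(\|\nabla f(0)\|+\sqrt m)+2L\sqrt{m\eta}\big],\tag{4}$$
$$\mathbb E\|\rho\|_{p_f}^2\le\mathbb E\|\nabla\rho\|_{p_f}^2\le A_\tau,\qquad \mathbb E\langle\rho,\phi\rangle_{p_f}^4\le96\,\tau^{-2}\|\phi\|_\infty^4\tag{5}$$
*for every bounded centered $\phi$.*

*Proof:* See Appendix A.

Fix a degree $d$. Let $H=(H_1,\dots,H_D)^{\mathsf T}$ list the orthonormal Hermite polynomials on $\mathbb R^m$ with degrees $\lambda_j\in\{1,\dots,d\}$, and let $\Lambda=\operatorname{diag}(\lambda_j)$. For $M\succeq0$, define
$$\Delta(M)=\min\mathbb E\|\Lambda^{-1/2}(N-Z)\|^2.$$
The minimum is over centered jointly Gaussian pairs with $\operatorname{Cov}N=M$ and $\operatorname{Cov}Z=I$. This squared Wasserstein distance between Gaussians is continuous and has bounded sublevel sets. It is convex in $M$, since it minimizes a linear function of the joint covariance.

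For a finite measure $\nu$ on $\mathbb R^m$, call $(\nu,M)$ *admissible* if
$$\langle c^{\mathsf T}H,g\rangle_\gamma^2\le c^{\mathsf T}Mc\int\|\nabla g\|^2d\nu\qquad\text{for all }c\in\mathbb R^D,\ g\in C_c^\infty.\tag{6}$$
By a cutoff argument, (6) extends to smooth Lipschitz $g$. The measure $\nu$ records where precision is spent, and $M$ is an attainable noise covariance for the Hermite averages.

Let $\mathcal A_fv=v^{\mathsf T}\nabla f-\operatorname{div}v$ be the Stein operator, so that $\langle\mathcal A_fv,g\rangle_{p_f}=\int v^{\mathsf T}\nabla g\,dp_f$. We omit the subscript when $p_f=\gamma$.

**Lemma 2 (Smooth Designs).** *Let $(\nu,M)$ be admissible with $\nu(\mathbb R^m)=b$, and let $\varepsilon>0$. There are fields $u,v\in C_c^\infty$ and a continuous $w$, bounded above and away from zero, with the following properties. The function $\psi:=\mathcal Av$ equals $\mathcal Au$ and has orthonormal components, $\int w\,d\gamma=b$, and*
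$$\|\psi-H\|_\gamma\le\varepsilon,\qquad\int v^{\mathsf T}v\,d\gamma\preceq(1+\varepsilon)\Lambda^{-1},\qquad\int\frac{u^{\mathsf T}u}{w}\,d\gamma\preceq M+\varepsilon I.\tag{7}$$

*Proof:* See Appendix B.

**Proposition 1 (Achievability).** *For every $d$ and every admissible pair with $\nu(\mathbb R^m)\le\beta-2\tau$,*
$$\limsup_n\sqrt{\mathcal E_n}\le\sqrt{\Delta(M)}+\sqrt{32A_\tau/d}.$$

*Proof:* See Appendix C.

### B. Lower Bounds

**Proposition 2 (Converse).** *For every $d$, there is an admissible pair with $\nu(\mathbb R^m)\le\beta$ and $\Delta(M)\le\liminf_n\mathcal E_n$. This also holds with $\mathcal F_0$ in place of $\mathcal F$.*

*Proof:* See Appendix D.

**Proposition 3 (Error of WFLMC).** *Run WFLMC on $f=\mu\|x\|^2/2$ with any learning rate in $(0,2/\mu)$ and any deterministic gains obeying (1). Retain $n\ge2$ iterates at any fixed times. Their joint squared Wasserstein error is at least*
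$$c\,\frac{mn}{\mu}\,e^{-96\mu B/n},$$
*where $c>0$ is universal.*

*Proof:* See Appendix E.

## V. Optimal Power Allocation

### A. The Minimax Error

Propositions 1 and 2 lead to the same optimization:
$$\Psi(\beta)=\sup_d\Psi_d(\beta),\qquad\Psi_d(\beta)=\inf\big\{\Delta(M):(\nu,M)\text{ admissible},\ \nu(\mathbb R^m)\le\beta\big\}.\tag{8}$$
Each constraint in (6) bounds from below a product of two nonnegative linear functions of $(\nu,M)$. Hence $\Psi_d$ is the value of a convex program, and $\Psi$ is convex in $\beta$. It depends only on $\beta$ and $m$.

**Theorem 1.** *Under Assumptions 1 and 2, on both $\mathcal F$ and $\mathcal F_0$,*
$$\boxed{\ \lim_{n\to\infty}\mathcal E_n=\Psi(\beta)/\mu.\ }$$
*The limit is zero when $\beta\ge1$ (sampling-limited regime). It is positive when $\beta<1$. In that case the system is DP-limited or power-limited according to whether the first or the second term attains the minimum in (2).*

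*Proof:* Proposition 2 gives $\liminf\mathcal E_n\ge\Psi(\beta)$. In Proposition 1, minimize over admissible pairs, use $\Psi_d\le\Psi$, and let $d\to\infty$. This gives $\limsup\mathcal E_n\le\Psi(\beta-2\tau)$. By (9) below, the convex function $\Psi$ is finite on $(0,\infty)$ and hence continuous. Let $\tau\to0$. The sign of the limit also follows from (9). ∎

### B. Solution of the Program

Define
$$\Theta(r,b)=r^{-2}\Big(\frac1{r\sqrt b}-1\Big)_+^2.$$
This function is nonincreasing in both arguments and convex in $b$.

**Theorem 2.**

*1) For every $\beta>0$,*
$$m\,\Theta(1,\beta)\le\Psi(\beta)\le\sum_{k\ge1}\binom{m+k-1}{k}\Theta(\sqrt k,\beta).\tag{9}$$
*The right side is the value of (8) with $\nu$ fixed to $\beta\gamma$. For $\beta\ge1/2$, this allocation is optimal and*
$$\Psi(\beta)=m\big(\beta^{-1/2}-1\big)_+^2.$$

*2) As $\beta\to0$,*
$$\Psi(\beta)\asymp\frac1\beta\ \ (m\le3),\qquad\Psi(\beta)\sim\frac{4\log(1/\beta)}\beta\ \ (m=4),\qquad\Psi(\beta)\sim c_m\beta^{1-m/2}\ \ (m\ge5),$$
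*where*
$$c_m=\frac{2^{2-m/2}\,\big(m/(m-2)\big)^{m^2/4}}{\Gamma(m/2)\,(m-2)(m-3)(m-4)}.$$
*These asymptotics are attained by $\nu=\beta\,\mathcal N(0,\sigma^2I)$, with $\sigma^2=m/(m-2)$ for $m\ge4$ and any fixed $\sigma>1$ for $m\le3$.*

*Proof:* See Appendix F.

Three consequences are worth noting.

- The gains in Section III are constant over constant channels. The increasing schedule in the DP-limited case of [1, Theorem 1] is replaced by a choice of how many rounds each particle receives.
- For $m\ge3$ and small $\beta$, the posterior-proportional allocation $\nu=\beta\gamma$ has error of order $\beta^{1-m}$, by (9). Giving more precision to particles in the tails improves the exponent.
- In dimension $m=5$, used in the experiments of [1], the formulas give $\Psi(3/4)\approx0.12$, $\Psi(1/2)\approx0.86$ and $c_5\approx2.16$. These describe the total error of the whole ensemble.

## VI. Conclusions

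For large ensembles, the accuracy lost to power and privacy constraints is exactly $\Psi(\beta)/\mu$. It is independent of the smoothness constant and stays bounded as the ensemble grows, while the error of WFLMC grows at least linearly. Open problems include the rate of convergence in Theorem 1, the fewest rounds needed to attain the limit, and the effect of device scheduling.

## Appendix

### A. Proof of Lemma 1

Couple the trunk and each branch with a stationary Langevin diffusion whose Brownian increments are the LMC noises, as in [5]. Let $\bar X_i$ be the endpoints of the diffusions.

Since $\int\|\nabla f\|^2dp_f\le Lm$, the diffusion moves by at most $t\sqrt{Lm}+\sqrt{2mt}$ in $L^2$ during time $t$. The one-step discretization error is therefore at most $2L\sqrt m\,\eta^{3/2}$. The map $x\mapsto x-\eta\nabla f(x)$ is $(1-\eta)$-Lipschitz, and the initial distance is at most $\|\nabla f(0)\|+\sqrt m$. Summing the geometric series along each particle's path gives (4).

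Let $P_t$ be the Langevin semigroup, with orthonormal eigenfunctions $e_j$. Let $\bar e_j$ be the average of $e_j$ over the $J=t_1/\eta$ eligible points of the diffusion trunk. Given this trunk, the $\bar X_i$ are i.i.d. with the stated law, where
$$\rho=\sqrt n\sum_je^{-\omega_jt_2}\,\bar e_j\,e_j.$$
The spectral gap gives $\mathbb E\bar e_j^2\le\coth(\eta/2)/J\le3/t_1$. The first part of (5) follows from (F2) and $\omega e^{-\omega t_2}\le1/t_2$.

Finally, $\langle\rho,\phi\rangle_{p_f}$ is $\sqrt n$ times the trunk average of $F=P_{t_2}\phi$. For $s_1\le s_2\le s_3\le s_4$, condition on the two middle points. Reversibility and Cauchy–Schwarz give
$$|\mathbb EF_{s_1}F_{s_2}F_{s_3}F_{s_4}|\le\|\phi\|_\infty^4e^{-\eta(s_2-s_1)}e^{-\eta(s_4-s_3)}.$$
The fourth moment is thus at most $24\|\phi\|_\infty^4n^2J^{-2}(1-e^{-\eta})^{-2}$, which proves the rest of (5). ∎

### B. Proof of Lemma 2

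*The weight.* Let $P_t$ now be the Ornstein–Uhlenbeck semigroup. Its kernel relative to $\gamma$ satisfies $k_t(x,y)\le C_te^{\|x\|^2/2}$, so $\|k_t(x,\cdot)\|_\gamma\le C_t^{1/2}e^{\|x\|^2/4}$. The map $\Pi(x)=x/\sqrt{1+\|x\|^2/r^2}$ is bounded and 1-Lipschitz. Put
$$w_0=\int k_t(\Pi x,\cdot)\,\nu(dx),\qquad\widetilde H=\int k_t(\Pi x,\cdot)H(x)\,\gamma(dx).$$
Then $w_0$ is bounded and continuous with integral $b$, and $\widetilde H$ is centered. By dominated convergence, $\widetilde H\to e^{-t\Lambda}H$ in $L^2(\gamma)$ as $r\to\infty$.

Apply (6) to $(P_tg)\circ\Pi$ and use $\|\nabla P_tg\|^2\le P_t\|\nabla g\|^2$. This shows that (6) holds with $(\widetilde H,w_0\gamma)$ in place of $(H,\nu)$. Set $w=(1-\delta)w_0+\delta b$ for a small $\delta>0$.

*The field $v$.* We have $\mathcal A(\nabla H_j/\lambda_j)=H_j$, and the fields $\nabla H_j/\lambda_j$ have Gram matrix $\Lambda^{-1}$. Cut them off smoothly at a large radius. Then multiply on the right by the inverse square root of the Gram matrix of their images under $\mathcal A$. This gives $v$ with $\psi=\mathcal Av$ orthonormal and arbitrarily close to $H$, and it gives the first two bounds in (7).

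By the Gaussian Poincaré inequality,
$$|\langle c^{\mathsf T}\psi,g\rangle_\gamma|\le\Bigg[\sqrt{\frac{c^{\mathsf T}Mc}{1-\delta}}+\frac{\|c\|\,\|\psi-\widetilde H\|_\gamma}{\sqrt{\delta b}}\Bigg]\|\nabla g\|_{w\gamma}.\tag{10}$$
Choose $\delta$ first, then $t$, $r$ and the cutoff, so that the squared bracket is at most $c^{\mathsf T}(M+\varepsilon I/2)c$ for all $c$. Since $w$ is bounded, (10) extends by density to $g\in H^1(\gamma)$.

*The field $u$.* In $L^2(\gamma/w;\mathbb R^m)$, let $\mathcal Z=\{z\in C_c^\infty:\mathcal Az=0\}$. Let $u^0$ be the columnwise projection of $v$ onto $\mathcal Z^\perp$.

The condition $\mathcal Az=0$ says $\operatorname{div}(\gamma z)=0$. So $u^0c/w$ annihilates all smooth, compactly supported, divergence-free fields. By de Rham's theorem it equals $\nabla g$ for some $g$, and $g\in H^1(\gamma)$ by the Poincaré inequality. Therefore
$$\|\nabla g\|_{w\gamma}^2=\|u^0c\|_{\gamma/w}^2=\langle u^0c,vc\rangle_{\gamma/w}=\langle c^{\mathsf T}\psi,g\rangle_\gamma.$$
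Now (10) gives $\|u^0c\|_{\gamma/w}^2\le c^{\mathsf T}(M+\varepsilon I/2)c$. Each column of $u^0-v$ lies in the closure of $\mathcal Z$. Approximating these columns by elements of $\mathcal Z$ gives $u$. ∎

### C. Proof of Proposition 1

Adding mass preserves admissibility, so assume $\nu(\mathbb R^m)=b$. Apply Lemma 2 and set $M'=M+\varepsilon I$.

Let $\mathcal C$ be the set of 1-strongly convex, $L$-smooth costs with $\|\nabla f(0)\|\le1$, modulo constants. It is compact and metrizable under pointwise convergence of gradients, which is here equivalent to locally uniform convergence.

For $f\in\mathcal C$ and $T=T_f$, the *design of $f$* is
$$u_f=(DT\,u)\circ T^{-1},\qquad v_f=(DT\,v)\circ T^{-1},\qquad w_f=w\circ T^{-1}.$$
A change of variables in Stein's identity gives $\mathcal A_fu_f=\mathcal A_fv_f=\psi\circ T^{-1}$. The fields are therefore $C^1$ and compactly supported, with Lipschitz divergence. Since $\|DT\|\le1$, both matrix bounds in (7) hold for this design under $p_f$.

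**Claim.** If $f_n\to f$ in $\mathcal C$, then stages 2 and 3, run on $f_n$ with the design of $f$, satisfy
$$\limsup_nW_2\le e_0:=\sqrt{(1+\varepsilon)\Delta(M')}+\sqrt{32A_\tau}\,(d^{-1/2}+2\varepsilon).$$

Write $p_n=p_{f_n}$, $\psi_n=\mathcal A_{f_n}v_f$ and $\psi_n'=\mathcal A_{f_n}u_f$. Both functions are $p_n$-centered and uniformly Lipschitz, and both converge uniformly to $\psi\circ T^{-1}$.

For $x\in\mathbb R^{mn}$, let $G(x)=n^{-1/2}\sum_i\psi_n(x_i)$, and define $G'$ likewise from $\psi'_n$. Let $V(x)$ be the $mn\times D$ matrix stacking the blocks $n^{-1/2}v_f(x_i)$. Then
$$\|V(x)\|\le C,\qquad\|V(x)-V(x')\|\le Cn^{-1/2}\|x-x'\|.\tag{11}$$
Constants may depend on $\tau$ and the design, but not on $n$. We write $\simeq$ when the difference tends to zero in $L^2$. By (4), $X\simeq\bar X$.

*Step 1: The bias is nearly finite-dimensional.* Let $a=\langle\psi_n,\rho\rangle_{p_n}$. By (5), $\mathbb E\|a\|^4=O(1)$.

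Arzelà–Ascoli and uniqueness of Brenier maps give $T_{f_n}\to T$ locally uniformly. Hence $\psi_n\circ T_{f_n}\to\psi$ in $L^2(\gamma)$. The orthogonal projections onto the spans of $\psi$ and $H$ differ by at most $2\varepsilon$ in norm.

The function $\rho\circ T_{f_n}$ is centered, and its gradient has norm at most $\|\nabla\rho\|_{p_n}$. Its component of degree above $d$ therefore has norm at most $d^{-1/2}\|\nabla\rho\|_{p_n}$. Consequently,
$$\|\rho-a^{\mathsf T}\psi_n\|_{p_n}\le(d^{-1/2}+2\varepsilon+o(1))\|\nabla\rho\|_{p_n}.\tag{12}$$

*Step 2: The bias is a displacement.* Condition on $\rho$. Put $q=(1+\rho/\sqrt n)p_n$ and $\Phi(x)=x+v_f(x)a/\sqrt n$.

Suppose first that $\|a\|\le c_0\sqrt n$, for a small constant $c_0$. Then $\Phi$ is a 2-Lipschitz diffeomorphism. The Jacobian formula gives, uniformly in space,
$$\frac{d\Phi_\#p_n}{dp_n}=1+\frac{a^{\mathsf T}\psi_n}{\sqrt n}+O\Big(\frac{\|a\|^2}n\Big)\ge\frac12.$$
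Apply (F3) to $\Phi^{-1}_\#q$, using $\chi^2(\Phi^{-1}_\#q\|p_n)=\chi^2(q\|\Phi_\#p_n)$. This couples $\bar X_i\sim q$ with $X_i^*\sim p_n$ so that
$$n\,\mathbb E\big[\|\bar X_i-\Phi(X_i^*)\|^2\mid\rho\big]\le32\|\rho-a^{\mathsf T}\psi_n\|_{p_n}^2+C\|a\|^4/n.\tag{13}$$

If $\|a\|>c_0\sqrt n$, use the optimal coupling of $q$ and $p_n$. The left side of (13) is then at most $4\|\rho\|_{p_n}^2+C\|a\|^2$. Since $\|a\|^2\le\|a\|^4/(c_0^2n)$, (13) holds again.

Use these couplings independently over $i$. Then $X^*\sim p_n^{\otimes n}$. By (12) and (13), the residual $R=\bar X-X^*-V(X^*)a$ satisfies
$$\limsup_n\mathbb E\|R\|^2\le32A_\tau(d^{-1/2}+2\varepsilon)^2.\tag{14}$$
In particular, $\mathbb E\|X-X^*\|^2=O(1)$.

*Step 3: The correction cancels the displacement.* Given $\rho$, the difference $G'(\bar X)-G(X^*)$ is a sum of i.i.d. terms. Its mean is $\langle\psi_n',\rho\rangle_{p_n}\simeq a$. Its expected conditional variance is at most $\mathbb E\|\psi_n'(\bar X_1)-\psi_n(X_1^*)\|^2$, which tends to zero. Since $G'$ is uniformly Lipschitz, $G'(X)\simeq G(X^*)+a$.

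The empirical law of the $X_i$ converges weakly in probability to $p_f$. Thus $\Sigma$ is bounded and converges in probability to $\int u_f^{\mathsf T}u_f/w_f\,dp_f\preceq M'$.

Given all earlier variables, the noise in $\widehat G$ is Gaussian with covariance $\Sigma+(M'-\Sigma)_+$, which tends to $M'$. Hence $\widehat G\simeq G(X^*)+a-N$, where $N\sim\mathcal N(0,M')$ is independent of $X^*$.

The vector $G(X^*)+a-N$ is bounded in $L^4$, and $V(X)-V(X^*)\to0$ in $L^4$ by (11). Substituting in (3) gives
$$\theta\simeq X^*+V(X^*)\big(N-G(X^*)\big)+R.\tag{15}$$

*Step 4: An exact ensemble of the same form.* Choose $Z$ so that $(N,Z)$ attains $\Delta(M')$ and is independent of $X^*$. Solve
$$\dot Y_t=V(Y_t)Z_t,\qquad\dot Z_t=-G(Y_t),\qquad(Y_0,Z_0)=(X^*,Z).$$
The vector field is locally Lipschitz with linear growth. Its divergence relative to $p_n^{\otimes n}\otimes\mathcal N(0,I_D)$ is $-G^{\mathsf T}z+z^{\mathsf T}G=0$. The flow therefore preserves this law.

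By stationarity and Fubini, $G$ is almost surely differentiable at $Y_t$ for almost every $t$. At such times,
$$\frac d{dt}G(Y_t)=Q_tZ_t,\qquad Q_t=\frac1n\sum_iD\psi_n(Y_{t,i})\,v_f(Y_{t,i}).$$
Stein's identity gives $\mathbb EQ_t=\int\psi_n\psi_n^{\mathsf T}dp_n\to I$. The entries of $Q_t$ have variance $O(1/n)$, and $Q_t$ is independent of $Z_t$. So $(Q_t-I)Z_t\simeq0$ uniformly in $t$.

Variation of constants for the harmonic oscillator now gives $Z_t\simeq Z\cos t-G(X^*)\sin t$, uniformly on $[0,\pi/2]$. By (11), $\|V(Y_t)-V(X^*)\|\le Cn^{-1/2}\int_0^t\|Z_s\|ds$. Integrating $\dot Y_t$ yields
$$Y_{\pi/2}\simeq X^*+V(X^*)\big(Z-G(X^*)\big),\qquad Y_{\pi/2}\sim p_n^{\otimes n}.$$

Subtracting this from (15) gives $\theta-Y_{\pi/2}\simeq V(X^*)(N-Z)+R$. By independence and (7), the first term has second moment at most $(1+\varepsilon)\Delta(M')+o(1)$. Together with (14), this proves the Claim.

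*Step 5: The pilot.* Each $f\in\mathcal C$ has a neighborhood on which its design gives $W_2\le e_0+\varepsilon$ for all large $n$. Otherwise some sequence $f_n\to f$ would contradict the Claim. We may take this neighborhood to be
$$\{f':\ \|\nabla f'(x)-\nabla f(x)\|<3r_f\text{ for all }x\in E_f\},$$
with $E_f$ finite. Cover $\mathcal C$ by finitely many of the corresponding neighborhoods of radius $r_f$.

The pilot takes $\lceil\sqrt n\rceil$ gradient steps of size $1/L$, each with precision $n^{1/4}$. By contraction, the endpoint is within $(1-1/L)^{\sqrt n}K\ell+O(n^{-1/8})$ of the minimizer in $L^4$. Move the origin there. The recentered cost $\tilde f$ satisfies $\mathbb E\|\nabla\tilde f(0)\|^4\to0$, uniformly over $\mathcal F$.

Next, query every point of the finitely many sets $E_f$ with precision $n^{1/4}$. Select a center $f$ whose gradient is within $2r_f$ of the answers on $E_f$, or any center if none qualifies. With probability $1-o(1)$, we have $\tilde f\in\mathcal C$ and all query errors are below $\min r_f$. On that event some center qualifies, and any qualifying center gives $W_2\le e_0+\varepsilon$.

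For an arbitrary pilot outcome, put $\Upsilon=1+\|\nabla\tilde f(0)\|$. Lemma 1 and (F3) put $X$ within $C\Upsilon$ of an exact ensemble in $L^2$. The statistic $G'$ is $C\Upsilon$-Lipschitz and has $L^2$ norm at most $C\Upsilon$ on an exact ensemble. The noise in (3) has bounded covariance. So the conditional squared error is at most $C\Upsilon^4$, and the failure event contributes $o(1)$.

Average over the pilot using convexity of $W_2^2$, and let $\varepsilon\to0$. ∎

### D. Proof of Proposition 2

Take a subsequence of protocols whose worst-case squared errors tend to $E=\liminf\mathcal E_n$, which is finite by Proposition 1. Let $g_1,g_2,\dots$ be dense in $C_c^\infty$ for the $C^1$ norm. Fix $J$.

Draw $\zeta\in\mathbb R^J$ from a compactly supported $C^1$ product density with Fisher information at most $1/J$ per coordinate. Set
$$f_\zeta(x)=\tfrac12\|x\|^2+n^{-1/4}\sqrt{1+\|x\|^2}-n^{-1/2}\sum_{k\le J}\zeta_kg_k(x).$$
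For large $n$, the Hessian of the second term dominates that of the third, and $f_\zeta\in\mathcal F_0$. Its posterior $p_\zeta$ satisfies $p_\zeta\le C\gamma$ and converges to $\gamma$ with all moments, uniformly in $\zeta$.

*Transport cost.* Given $\zeta$, couple the output $\theta$ optimally with $Y\sim p_\zeta^{\otimes n}$. Define
$$U_n=n^{-1/2}\sum_i\Big(H(\theta_i)-\int H\,dp_\zeta\Big),$$
and define $Z_n$ likewise from $Y$. The central limit theorem gives $Z_n\Rightarrow\mathcal N(0,I)$.

We have $\|\theta-Y\|=O_P(1)$ and $\max_i\|Y_i\|=O_P(\sqrt{\log n})$. Taylor's formula therefore gives
$$U_n-Z_n=\mathsf J_n(\theta-Y)+o_P(1),\qquad\mathsf J_n=n^{-1/2}[DH(Y_1),\dots,DH(Y_n)].$$
Since $\mathsf J_n\mathsf J_n^{\mathsf T}\to\Lambda$ in probability,
$$\|\Lambda^{-1/2}(U_n-Z_n)\|\le\|\theta-Y\|+o_P(1).$$

Along a further subsequence, $(U_n,Z_n)\Rightarrow(U,Z)$, and $\mathbb E\|\Lambda^{-1/2}(U-Z)\|^2\le E$ by Fatou's lemma. Put $M_J=\mathbb EUU^{\mathsf T}$. A centered Gaussian pair with the same joint second moments shows that $\Delta(M_J)\le E$.

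*Information.* Let $\nu_n=n^{-1}\mathbb E\sum_s\kappa^{[s]}\delta_{x^{[s]}}$. Pass to a vague limit $\nu_J$, which has mass at most $\beta$.

The score $\mathsf s_k$ of the joint law with respect to $\zeta_k$ is the prior score plus the martingale
$$-n^{-1/2}\sum_s\frac{\alpha^{[s]}}{N_0}\nabla g_k(x^{[s]})^{\mathsf T}z^{[s]}.$$
Hence $\mathbb E\mathsf s_k^2\le1/J+\int\|\nabla g_k\|^2d\nu_n$.

Let $F(t)=A\tanh(t/A)$. Integration by parts in $\zeta_k$, with the observations and the server's random seed held fixed, gives
$$\mathbb E[F(c^{\mathsf T}U_n)\mathsf s_k]=\mathbb E\big[F'(c^{\mathsf T}U_n)\operatorname{Cov}_{p_\zeta}(c^{\mathsf T}H,g_k)\big].$$
Apply Cauchy–Schwarz, let $n\to\infty$, and then let $A\to\infty$. For $k\le J$, this yields
$$\langle c^{\mathsf T}H,g_k\rangle_\gamma^2\le c^{\mathsf T}M_Jc\,\Big(\frac1J+\int\|\nabla g_k\|^2d\nu_J\Big).$$

The matrices $M_J$ are bounded. Any subsequential limit of $(\nu_J,M_J)$ as $J\to\infty$ is admissible, has mass at most $\beta$, and satisfies $\Delta(M)\le E$. ∎

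### E. Proof of Proposition 3

In each coordinate, the WFLMC update of [1] multiplies the iterate by $1-\eta$ and adds noise of variance $\max\{2\eta,\eta^2/\kappa^{[s]}\}$.

Consider two consecutive retained iterates, separated by $k$ rounds of total precision $b$. They satisfy $\theta'=r\theta+\chi$, where $r=(1-\eta)^k$ and $\chi$ is independent of $\theta$. Index the noise variances $\sigma_j^2$ backwards in time. Then
$$Q:=\operatorname{Var}\chi+r^2-1=\frac{\eta(1-r^2)}{2-\eta}+\sum_{j=0}^{k-1}(1-\eta)^{2j}(\sigma_j^2-2\eta).$$

We claim that $\max\{|r|,Q\}\ge e^{-16b-8}$. Let $J=\lceil(4b+1)/\eta\rceil$.

- If $\eta\ge1/2$, then $|r|\ge1/2$ or $Q\ge1/4$.
- If $\eta<1/2$ and $k\le J$, then $r\ge e^{-2\eta J}\ge e^{-8b-4}$.
- If $\eta<1/2$ and $k>J$, at most $4b/\eta$ rounds have precision above $\eta/4$. So at least $1/\eta$ of the last $J$ rounds have $\sigma_j^2\ge4\eta$, and $Q\ge2e^{-4\eta J}\ge e^{-16b-8}$.

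Let $C$ be the covariance of $(\theta,\theta')$. Both $r$ and $Q$ are smooth functions of $C^{1/2}$ near $I$, and both vanish at $I$. Hence $\|C^{1/2}-I\|_F\ge ce^{-16b}$. By Gelbrich's inequality [26], this norm is a lower bound on the $W_2$ distance of the pair from $\mathcal N(0,I_2)$.

Sum the squared bounds over the $m$ coordinates and over $\lfloor n/2\rfloor\ge n/3$ disjoint pairs. The precisions of the pairs total at most $B$, so Jensen's inequality completes the proof. ∎

### F. Proof of Theorem 2

*A general lower bound.* Let $\phi_1,\dots,\phi_J$ be test functions for which (6) holds, and whose gradients have Gram matrix at most $I$ in $L^2(\gamma)$. Put $c_j=\langle H,\phi_j\rangle_\gamma$.

The vectors $\Lambda^{1/2}c_j$ also have Gram matrix at most $I$. So, for a pair $(N,Z)$ attaining $\Delta(M)$,
$$\Delta(M)\ge\sum_j\mathbb E\big(c_j^{\mathsf T}(N-Z)\big)^2\ge\sum_j\Big(\sqrt{c_j^{\mathsf T}Mc_j}-\|c_j\|\Big)^2.$$
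Applying (6) with $(c,g)=(c_j,\phi_j)$ gives
$$\Delta(M)\ge\sum_j\Theta\Big(\|c_j\|^{-1},\int\|\nabla\phi_j\|^2d\nu\Big).\tag{16}$$

*Part 1.* Taking $\phi_j=x_j$ gives the lower bound in (9).

For $\nu=\beta\gamma$, the matrix $M=\operatorname{diag}\big(\max\{1,1/(\beta\lambda_j)\}\big)$ is admissible by Cauchy–Schwarz. It has $\Delta(M)=\sum_j\Theta(\sqrt{\lambda_j},\beta)$. For this $\nu$, (6) extends to polynomials, and $\phi_j=H_j/\sqrt{\lambda_j}$ in (16) shows that $M$ is optimal. When $\beta\ge1/2$, only degree one contributes.

*Lattice sums.* For $m\ge4$, let $I(b)=(2\pi)^{-m}\int_{\|\xi\|\ge1}\Theta(\|\xi\|,b)\,d\xi$. Polar coordinates give, as $b\to0$,
$$I(b)\sim\frac{\log(1/b)}{16\pi^2b}\ \ (m=4),\qquad I(b)\sim\frac{2\,|\mathbb S^{m-1}|\,b^{1-m/2}}{(2\pi)^m(m-2)(m-3)(m-4)}\ \ (m\ge5).$$

Fix $a,r_0>0$. By comparison with the integral, the sum of $\Theta(\|\xi\|,b)$ over $\xi\in(2\pi/a)\mathbb Z^m$ with $\|\xi\|\ge r_0$ is asymptotic to $a^mI(b)$. The same holds for
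$$S_a(b)=\sum_{\xi\in(\pi/a)\mathbb N_0^m\setminus\{0\}}\Theta(\|\xi\|,b),$$
because the coordinate hyperplanes contribute a lower order. Since $\Theta(r,b)\le b^{-1}r^{-4}\mathbf 1\{r<b^{-1/2}\}$, we also have, for all $b>0$,
$$S_a(b)\le C_a\times\begin{cases}b^{-1},&m\le3,\\ b^{-1}\log(2+1/b),&m=4,\\ b^{1-m/2},&m\ge5.\end{cases}\tag{17}$$

For $m\ge4$, Part 2 is equivalent to
$$\frac{\Psi(\beta)}{I(\beta)}\to\Big(\int\gamma(x)^{1-2/m}dx\Big)^{m/2}=(2\pi)^{m/2}\Big(\frac m{m-2}\Big)^{m^2/4}.\tag{18}$$

*Part 2, upper bound.* Let $w\gamma=\mathcal N(0,\sigma^2I)$ with $\sigma>1$, and let $\nu=\beta w\gamma$. Partition $\mathbb R^m$ into cubes $Q$ of side $a$, and put $w_Q=\inf_Qw$.

The Neumann eigenfunctions of the Ornstein–Uhlenbeck operator on the cubes form an orthonormal basis $\{e_{Q,k}\}_{k\in\mathbb N_0^m}$ of $L^2(\gamma)$. Their eigenvalues satisfy
$$\lambda_{Q,k}\ge\pi^2\|k\|^2/a^2.$$
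Indeed, in one dimension, if $e$ is a nonconstant Neumann eigenfunction, then $e'(x)\exp(-x^2/4)$ is a Dirichlet eigenfunction of $-d^2/dx^2+x^2/4+1/2$ with the same eigenvalue. Tensorization gives the general case.

For $g\in C_c^\infty$, put $g_{Q,k}=\langle g-\int g\,d\gamma,\,e_{Q,k}\rangle_\gamma$. We have two inequalities:
$$\int\|\nabla g\|^2d\nu\ge\beta\sum_{Q,\,k\ne0}w_Q\lambda_{Q,k}\,g_{Q,k}^2,\qquad\int\|\nabla g\|^2d\nu\ge c\beta\sum_Qw_Q\,g_{Q,0}^2.$$
The first is the Neumann expansion. For the second, the Poincaré inequality for $w\gamma$ and the bound $w\ge\sigma^{-m}$ give $\|g-\int g\,d\gamma\|_{w\gamma}\le C\|\nabla g\|_{w\gamma}$.

Combine the two inequalities with weights $1-\varepsilon$ and $\varepsilon$. Call the resulting coefficient of $g_{Q,k}^2$ by $\omega_{Q,k}$. Only finitely many of these coefficients are below 1. With i.i.d. standard normals $\xi_{Q,k}$, set
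$$Z=\sum\xi_{Q,k}\langle H,e_{Q,k}\rangle_\gamma,\qquad N=\sum\max\{1,\omega_{Q,k}^{-1/2}\}\,\xi_{Q,k}\langle H,e_{Q,k}\rangle_\gamma.$$
Then $\operatorname{Cov}Z=I$, and $(\nu,\operatorname{Cov}N)$ is admissible by Cauchy–Schwarz.

For $k=0$, we have $\|\Lambda^{-1/2}\langle H,e_{Q,k}\rangle_\gamma\|^2\le1$. For $k\ne0$, the same quantity is at most $1/\lambda_{Q,k}$, because $|\langle\phi,e_{Q,k}\rangle_\gamma|\le\lambda_{Q,k}^{-1/2}\|\nabla\phi\|_\gamma$. These bounds do not depend on $d$, so
$$\Psi(\beta)\le\frac1{c\varepsilon\beta}\sum_Q\frac1{w_Q}+\sum_QS_a\big((1-\varepsilon)\beta w_Q\big).$$

For $m\le3$, this is $O(1/\beta)$ by (17), which matches the lower bound in (9). For $m\ge4$, (17) justifies dominated convergence. Letting $\beta\to0$ and then $\varepsilon,a\to0$ gives
$$\limsup_{\beta\to0}\Psi(\beta)/I(\beta)\le\int w^{1-m/2}dx.$$
For $\sigma^2=m/(m-2)$, this integral is the constant in (18).

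*Part 2, lower bound for $m\ge4$.* Fix a small $\varepsilon$ and a large box. Partition the box into cubes $Q$ of side $a$, small enough that $\gamma\ge(1-\varepsilon)\gamma_Q$ on $Q$, where $\gamma_Q=\sup_Q\gamma$. Choose smooth cutoffs $0\le\chi_Q\le1$, supported inside $Q$, with $\int\chi_Q^2\ge(1-\varepsilon)a^m$.

For each pair $\pm\xi\in(2\pi/a)\mathbb Z^m$ with $r_0\le\|\xi\|\le1/\beta$, take as test functions the real and imaginary parts of
$$\Big(\frac2{(1+\varepsilon)\gamma_Qa^m\|\xi\|^2}\Big)^{1/2}\chi_Q(x)\,e^{\mathrm i\xi\cdot x}.$$
For $r_0$ large, independently of $\beta$, they have three properties.

1. Their gradients have Gram matrix at most $I$. This holds because a trigonometric polynomial $t$ with these frequencies satisfies $\|\nabla(\chi_Qt)\|_{L^2(Q)}\le(1+\|\nabla\chi_Q\|_\infty/r_0)\|\nabla t\|_{L^2(Q)}$.
2. By the Riemann–Lebesgue lemma, each has variance above $((1+3\varepsilon)\|\xi\|)^{-2}$ under $\gamma$. The family is finite, so $\|c_j\|^{-1}\le(1+3\varepsilon)\|\xi\|$ once $d$ is large.
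3. For every $\nu$, the average of $\int\|\nabla\phi\|^2d\nu$ over the real and imaginary parts is at most $b_Q:=\nu(Q)/(\gamma_Qa^m)+\beta^2$.

Frequencies above $1/\beta$ contribute nothing to the lattice sum, because $b_Q\ge\beta^2$. Also $b_Q=O(\beta)$, uniformly over $\nu$ of mass at most $\beta$. Thus (16), convexity of $\Theta$ in $b$, and the lattice asymptotics give, for large $d$ and uniformly over admissible pairs of this mass,
$$\Delta(M)\ge(1-o(1))(1+3\varepsilon)^{-m}I(\beta)\sum_Qa^m(b_Q/\beta)^{1-m/2}.$$

We have $\sum_Qa^m\gamma_Qb_Q/\beta\le1+o(1)$. By Hölder's inequality, the last sum in the display is therefore at least
$$(1-o(1))\Big(\sum_Qa^m\gamma_Q^{1-2/m}\Big)^{m/2}.$$
The inner sum is at least the integral of $\gamma^{1-2/m}$ over the box. Let $\beta\to0$, then let $\varepsilon\to0$ and enlarge the box. This proves (18). ∎
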